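\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{On the functions which are value functions of conic linear programming problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value function of a conic linear programming problem need not be lower
semicontinuous. We determine which functions do occur when the spaces are
Banach spaces and the cones are closed. Such a function is positively
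homogeneous, monotone and nonpositive at the origin. The only other restriction
is that it is the limit of a decreasing sequence of convex functions, bounded
below and with a common domain, which are: lower semicontinuous, when both
spaces are reflexive; lower semianalytic and subject to Jensen's integral
inequality, when both spaces are separable; $\sigma$-convex, in general. The
separable case rests on a convex version of Suslin's representation of analytic
sets. It follows that a Banach space is reflexive if and only if all conic
problems on it with three scalar equality constraints have Borel value
functions. Moreover, every nonnegative value function of a problem in separable
reflexive spaces is the duality gap of Kretschmer's example along a linear
family of right-hand sides.
\end{abstract}

\section{Introduction}

Consider the conic linear programming problem

\medskip(P) \ minimize $\langle x,c^*\rangle$ \ s.t. \ $x\in P$, $Ax-b\in Q$,

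\medskip\noindent whose dual is

\medskip(D) \ maximize $\langle b,y^*\rangle$ \ s.t. \ $y^*\in Q^+$, $c^*-A^*y^*\in P^+$.

\medskip\noindent Here $X$ and $Y\neq\{0\}$ are real Banach spaces,
$A:X\to Y$ is linear and continuous, $c^*\in X^*$, $b\in Y$, and $P\subset X$,
$Q\subset Y$ are closed convex cones with dual cones $P^+$, $Q^+$. The
\emph{value function} of (P) is
\[
v:Y\to\overline{\R},\qquad v(y):=\inf\{\langle x,c^*\rangle\mid x\in P,\ Ax-y\in Q\}.
\]
If both problems are feasible, then there is no duality gap exactly when $v$ is
lower semicontinuous (l.s.c.) at $b$.

Gretsky, Ostroy and Zame asserted in \cite[Lem.\ 1]{GOZ02} that a proper value
function is always l.s.c. Z\u{a}linescu \cite{Zal22} disproved this in finite
dimensions and gave a problem in Hilbert spaces whose proper value function is
l.s.c.\ at no point of its domain. He also showed that in Kretschmer's example
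\cite{Kre61} the restriction of $v$ to its domain is nowhere locally bounded.
This raises the question of what should replace \cite[Lem.\ 1]{GOZ02}: which
properties does a value function have merely because it is a value function?

We answer it by necessary and sufficient conditions. Call a sequence of convex
functions $f_k:Y\to\R\cup\{\infty\}$ \emph{admissible} if it is decreasing,
each $f_k$ is bounded below, and all the $f_k$ have the same nonempty domain.
Fix $Y$ and $Q$, and let $v$ be positively homogeneous and $Q$-increasing with
$v(0)\le0$. By Theorem \ref{t-conic}, $v$ is a value function if and only if it
is the pointwise limit of an admissible sequence of
\begin{itemize}
\item l.s.c.\ functions, if $Y$ is reflexive and $X$ is required to be reflexive;
\item functions which have analytic strict sublevel sets and satisfy Jensen's
integral inequality, if $Y$ is separable and $X$ is required to be separable;
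\item $\sigma$-convex functions, if $X$ may be any Banach space.
\end{itemize}
So in reflexive spaces \cite[Lem.\ 1]{GOZ02} fails by exactly one monotone
limit, and in separable spaces Jensen's inequality takes the place of lower
semicontinuity.

We deduce this from Theorem \ref{t-marg}, which describes the value functions
of general l.s.c.\ convex programs on a \emph{prescribed} space $X$. For
separable $Y$ that theorem covers the usual spaces of infinite linear
programming. The spaces $\ell_p$ and $L^p[0,1]$ with $1<p<\infty$ give the first
class; $\ell_1$, $L^1[0,1]$, $c_0$ and $C[0,1]$ give the second; $\ell_\infty$,
$L^\infty[0,1]$ and the measures on $[0,1]$ give the third. It does not cover
all nonseparable spaces. Also, the cone $P$ is at our disposal throughout,
except in Theorem \ref{t-fin}(iv).

Let us mention the closest earlier work. Projections of convex sets which are
stable under convex series, and the corresponding marginal functions, are
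studied by Amara and Ciligot-Travain \cite{AC99} and in \cite{Zal02}; there the
existence of a representation is the definition. The fact that convex
$F_\sigma$ subsets of $\R^n$ are projections of closed convex sets goes back to
Klee \cite{Kle59}. Csisz\'ar and Mat\'u\v{s} \cite{CM01} identified the convex
cores of measures on $\R^n$ with the convex sets having countably many faces,
and Theorem \ref{t-fin}(iv) is modelled on their result. Without convexity, the
role of analytic sets in parametric minimization is classical \cite{BS78}. For
measure convex sets see \cite{FP74}, and for another link between
nonreflexivity and non-Borel sets see \cite{Kau91}. Our necessity proofs use
standard tools, namely Tikhonov regularization and measurable selection. The
main point is the converse, which to our knowledge is new in infinite
dimensions.

Section 2 contains three lemmas on marginal functions. In Section 3 we
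represent analytic measure convex sets as projections of closed convex sets,
and in Section 4 we prove the characterizations. Section 5 treats finitely many
constraints, where the approximating sequence can be eliminated. Section 6
contains two examples, and Section 7 concerns Kretschmer's example.

\smallskip We end the introduction with notation and some known facts. All
spaces are real Banach spaces, and $\N:=\{1,2,\dots\}$. We write $\Gamma(Z)$
for the proper l.s.c.\ convex functions on $Z$ and $\iota_G$ for the indicator
function of $G$. For $f:Z\to\overline{\R}$ we set $[f<t]:=\{z\mid f(z)<t\}$ and
$\dom f:=[f<\infty]$, and $\overline f$ is the l.s.c.\ envelope of $f$. A
function $v$ is \emph{positively homogeneous} if $v(ty)=tv(y)$ for $t>0$, and
\emph{$Q$-increasing} if $v(y)\le v(y+q)$ for $q\in Q$. A space is
\emph{weakly compactly generated} (WCG) if it has an absolutely convex weakly
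compact subset with dense span. Separable spaces and reflexive spaces are WCG.

A subset of a Polish space is \emph{analytic} if it is empty or a continuous
image of $\N^{\N}$. Analytic sets include the Borel sets and are universally
measurable. They are stable under countable unions, countable intersections,
and continuous images and preimages. Every uncountable Polish space contains a
non-Borel analytic set. By the Jankov--von Neumann theorem, a Borel subset of a
product of two Polish spaces contains the graph of a universally measurable map
defined on its projection. For all this see \cite{Kec95}.

Let $\mathcal P_1(Z)$ be the set of Borel probabilities $\mu$ on $Z$ which are
concentrated on a separable set and satisfy $\int\|z\|\,d\mu<\infty$. The
\emph{barycenter} of $\mu$ is $\beta(\mu):=\int z\,d\mu$. A set $G\subset Z$ is
\emph{$\sigma$-convex} if $\beta(\mu)\in G$ whenever $\mu\in\mathcal P_1(Z)$ is
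concentrated on a countable subset of $G$. For separable $Z$, an analytic set
$G$ is \emph{measure convex} if $\beta(\mu)\in G$ whenever
$\mu\in\mathcal P_1(Z)$ and $\mu(G)=1$. If $\dim Z<\infty$, every convex set is
$\sigma$-convex and every analytic convex set is measure convex. Indeed, if
$\beta(\mu)\notin G$, then by separation $\mu$ is concentrated on a hyperplane,
and one argues by induction on the dimension.

Finally, let $f:Z\to\R\cup\{\infty\}$ be bounded below, and consider the inequality
\begin{equation}\label{jensen}
f(\beta(\mu))\le\textstyle\int f\,d\mu .
\end{equation}
We call $f$ \emph{$\sigma$-convex} if (\ref{jensen}) holds for all
$\mu\in\mathcal P_1(Z)$ concentrated on countable sets. For separable $Z$, we
call $f$ a \emph{Jensen function} if it is lower semianalytic (that is, all the
sets $[f<t]$ are analytic) and (\ref{jensen}) holds for all
$\mu\in\mathcal P_1(Z)$. Functions in $\Gamma(Z)$ satisfy (\ref{jensen}), being
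suprema of continuous affine functions.

\section{Some properties of marginal functions}

Denote by $\M(X,Y)$ the set of \emph{marginal functions}
\[
h:Y\to\overline\R,\qquad h(y):=\inf\nolimits_{x\in X}\Phi(x,y),
\qquad\text{where }\Phi\in\Gamma(X\times Y).
\]
Such an $h$ is convex and has nonempty domain, but it may take the value
$-\infty$. If $X'$ is isomorphic to a closed subspace of $X$, then
$\M(X',Y)\subset\M(X,Y)$, because $\Phi$ can be extended by $\infty$. Moreover,
if $n\ge0$ and $\emptyset\ne G\subset Y\times\R^n\times\R$ is the projection of
a closed convex set $F\subset X\times Y\times\R^n\times\R$, then
\begin{equation}\label{proj}
y\mapsto\inf\{r\mid\exists t\in\R^n:(y,t,r)\in G\}
\quad\text{belongs to}\quad\M(X\times\R^{n+1},Y),
\end{equation}
as one sees by taking $\Phi((x,t,r),y):=r+\iota_F(x,y,t,r)$.

\begin{lemma}\label{l-hom}
The value function $v$ of \emph{(P)} belongs to $\M(X,Y)$, and
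\begin{equation}\label{basic}
v\text{ is positively homogeneous and $Q$-increasing, and }v(0)\le0 .
\end{equation}
Conversely, if $v\in\M(X,Y)$ satisfies \emph{(\ref{basic})}, then $v$ is the
value function of a problem \emph{(P)} on $X\times Y\times\R^2$ with the given
$Y$ and $Q$.
\end{lemma}

Proof. For the first assertion take
$\Phi(x,y):=\langle x,c^*\rangle+\iota_P(x)+\iota_Q(Ax-y)$; property
(\ref{basic}) is clear.

Conversely, let $v$ be the marginal function of $\Phi$, and let $P$ be the
closed convex cone generated by $(\epi\Phi)\times\{1\}$. Its elements are the
points $\lambda(e,1)$ with $\lambda>0$ and $e\in\epi\Phi$, and the points
$(e,0)$ with $e$ a recession direction of $\epi\Phi$. We claim that $v(y)\le r$
for $(x,y,r,\lambda)\in P$. If $\lambda>0$, then
$v(y)=\lambda v(y/\lambda)\le r$. If $\lambda=0$, take $(x_0,0,r_0)\in\epi\Phi$,
which exists because $v(0)<\infty$. Then $(x_0+sx,sy,r_0+sr)\in\epi\Phi$, so
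$sv(y)\le r_0+sr$ for all $s>0$, and the claim follows.

Let $A$ and $c^*$ send $(x,y,r,\lambda)$ to $y$ and $r$, respectively. The
resulting value function is at least $v$, by the claim and because $v$ is
$Q$-increasing. Using the points with $\lambda=1$ one sees that it is at most
$v$. \eop

\begin{lemma}\label{l-coer}
Let $\Phi\in\Gamma(X\times Y)$ and $a\in\R$ satisfy $\Phi(x,y)\ge\|x\|-a$ for
all $(x,y)$, and let $f$ be the marginal function of $\Phi$. Then:

\emph{(i)} $f$ is $\sigma$-convex;

\emph{(ii)} $f$ is l.s.c.\ if $X$ is reflexive;

\emph{(iii)} $f$ is a Jensen function if $X$ is WCG and $Y$ is separable.
\end{lemma}

Proof. Clearly $f\ge-a$. Take $\mu\in\mathcal P_1(Y)$ with $\int f\,d\mu<\infty$
and $\varepsilon>0$. Suppose that $x(\cdot)$ is a $\mu$-measurable, separably
valued map with $\Phi(x(y),y)\le f(y)+\varepsilon$ for $\mu$-a.e.\ $y$. Then
$\|x(y)\|\le f(y)+\varepsilon+a$ a.e., so $x(\cdot)$ is Bochner integrable, and
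\[
\textstyle f(\beta(\mu))\le\Phi\big(\int x(y)\,d\mu,\beta(\mu)\big)
\le\int\Phi(x(y),y)\,d\mu\le\int f\,d\mu+\varepsilon .
\]
Hence (\ref{jensen}) holds as soon as such a map exists for every $\varepsilon$.

(i) The map obviously exists if $\mu$ is concentrated on a countable set.

(ii) Let $y_j\to y$ and $f(y_j)\le t$, and take $x_j$ with
$\Phi(x_j,y_j)\le t+1/j$. The sequence $(x_j)$ is bounded, so a subsequence
converges weakly to some $x$. Then $f(y)\le\Phi(x,y)\le t$.

(iii) Assume first that $X$ is separable. The set $[f<t]$ is the projection of
the Borel set $[\Phi<t]$, and so it is analytic. For $\mu$ as above, $f$
coincides with a finite Borel function $g$ on a Borel set $Y_0$ of full
measure. The Borel set $\{(x,y)\in X\times Y_0\mid\Phi(x,y)<g(y)+\varepsilon\}$
projects onto $Y_0$, and the Jankov--von Neumann theorem provides $x(\cdot)$.

Now let $W\subset X$ be absolutely convex and weakly compact with dense span.
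For $\xi\in c_0$ and $y\in Y$ set
\[
\Psi(\xi,y):=\inf\{\Phi(x,y)\mid\dist(x,nW)\le\xi_n\text{ for all }n\in\N\}.
\]
This function is convex; we show that it is l.s.c. Let $(\xi^j,y_j)\to(\xi,y)$
with $\Psi(\xi^j,y_j)\le t$. Take $x_j$ with $\Phi(x_j,y_j)\le t+1/j$ and
$\dist(x_j,nW)\le\xi^j_n$ for all $n$. Since $(\xi^j)$ converges in $c_0$, one
has $\sup_j\xi^j_n\to0$ as $n\to\infty$. So for every $\varepsilon>0$ the
sequence $(x_j)$ lies within distance $\varepsilon$ of a weakly compact set. By
Grothendieck's lemma \cite[Ch.\ XIII]{Die84}, it is then relatively weakly
compact. The weak limit $x$ of a subsequence satisfies $\Phi(x,y)\le t$ and
$\dist(x,nW)\le\xi_n$ for all $n$. Hence $\Psi(\xi,y)\le t$.

Set $\Psi_1(\xi,y):=\max\{\Psi(\xi,y),\|\xi\|-a\}$, so that
$\Psi_1(\xi,y)\ge f(y)$. For $x\in X$ the sequence $\xi(x):=(\dist(x,nW))_n$
belongs to $c_0$ and $\|\xi(x)\|\le\|x\|$, whence
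$\Psi_1(\xi(x),y)\le\Phi(x,y)$. Thus $f$ is the marginal function of
$\Psi_1\in\Gamma(c_0\times Y)$, and the separable case applies. \eop

The next lemma shows that, when the domains coincide, a monotone limit amounts
to minimizing over one additional real variable.

\begin{lemma}\label{l-lim}
Let $h$ be the pointwise limit of an admissible sequence $(f_k)$ on $Y$, and set
\[
G:=\{(y,t,r)\in Y\times\R^2\mid f_k(y)\le r+t/k\text{ for all }k\in\N\}.
\]
Then $h(y)=\inf\{r\mid\exists t:(y,t,r)\in G\}$ for all $y\in Y$. The set $G$ is
$\sigma$-convex if the $f_k$ are $\sigma$-convex. It is analytic and measure
convex if $Y$ is separable and the $f_k$ are Jensen functions.
\end{lemma}

Proof. If $(y,t,r)\in G$, then $h(y)\le r$. Conversely, let
$y\in\dom h=\dom f_1$ and $n\in\N$, and set $t:=n(f_1(y)-f_n(y))\ge0$. For
$k\ge n$ one has $f_k(y)\le f_n(y)$, while for $k<n$ one has
$f_k(y)\le f_1(y)\le f_n(y)+t/k$. Hence $(y,t,f_n(y))\in G$, which proves the
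formula.

For every $f:Y\to\overline\R$,
\begin{equation}\label{epi}
\epi f=\textstyle\bigcap_{q\in\mathbb Q}
\big(([f<q]\times\R)\cup(Y\times[q,\infty[)\big),
\end{equation}
so $G$ is analytic if the $f_k$ are lower semianalytic. The assertions about
barycenters follow by integrating $f_k(y)\le r+t/k$ and using (\ref{jensen}).
\eop

\section{A convex version of Suslin's representation}

Analytic sets are the projections of closed sets. The next theorem does the
same within convex sets, and any nonreflexive space can play the role of
$\N^\N$.

\begin{theorem}\label{t-suslin}
Let $Z$ be separable and $X$ be nonreflexive. Every analytic measure convex set
$G\subset Z$ is the projection of a closed convex subset of $X\times Z$.
\end{theorem}

Proof. We may assume that $G\ne\emptyset$. Write $X=X_1\times\R$ with $X_1$ a
closed hyperplane, which is again nonreflexive.

We first choose a basic sequence of the kind used in \cite{Pel62}. Take
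$x^*\in X_1^*$ of norm one. The set
$\{x\in X_1\mid\|x\|\le2,\ \langle x,x^*\rangle=1\}$ is bounded, closed and
convex, and does not contain $0$. It is not weakly compact, since it contains a
translate of a ball of $\ker x^*$. Every set with these properties contains a
basic sequence \cite[Th.\ 1.5.6]{AK06}. Using a fixed bijection between $\N$
and $\N^2$, we write this sequence as $(x_{k,i})_{k,i\in\N}$.

Let $\varphi:\N^\N\to G$ be a continuous surjection. For a Borel probability
$\mu$ on $\N^\N$ set
\[
p_{k,i}(\mu):=\mu\{\alpha\in\N^\N\mid\alpha_k=i\},\qquad
\xi(\mu):=\textstyle\sum_{k,i}2^{-k}p_{k,i}(\mu)\,x_{k,i}.
\]
The series converges absolutely and $\langle\xi(\mu),x^*\rangle=1$. Define
\[
F:=\textstyle\big\{\big(\xi(\mu),s,\int\varphi\,d\mu\big)\in X_1\times\R\times Z
\ \big|\ \mu\text{ is a Borel probability on }\N^\N,\ \int\|\varphi\|^2d\mu\le s\big\}.
\]
The set $F$ is convex. Its projection on $Z$ contains $G$, as Dirac measures
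show, and it is contained in $G$ because $G$ is measure convex.

It remains to prove that $F$ is closed. Let
$(\xi(\mu_j),s_j,\int\varphi\,d\mu_j)$, with $\int\|\varphi\|^2d\mu_j\le s_j$,
converge to $(\xi,s,z)$. Since $\xi$ lies in the closed span of the basic
sequence, it has an expansion $\xi=\sum2^{-k}p_{k,i}x_{k,i}$. The coefficient
functionals are continuous, so $p_{k,i}=\lim_jp_{k,i}(\mu_j)\ge0$. Fatou's
lemma gives $\sum_ip_{k,i}\le1$ for every $k$. On the other hand,
\[
\textstyle\sum_k2^{-k}\sum_ip_{k,i}=\langle\xi,x^*\rangle
=\lim_j\langle\xi(\mu_j),x^*\rangle=1 .
\]
Therefore $\sum_ip_{k,i}=1$ for every $k$.

Consequently, given $\varepsilon>0$, there are $n_k\in\N$ with
$\sum_{i\le n_k}p_{k,i}(\mu_j)\ge1-2^{-k}\varepsilon$ for all $j$ and $k$. The
compact set $\prod_k\{1,\dots,n_k\}$ then has $\mu_j$-measure at least
$1-\varepsilon$ for all $j$. By Prokhorov's theorem we may assume that
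$(\mu_j)$ converges weakly to a probability $\mu$ on $\N^\N$.

The sets $\{\alpha\mid\alpha_k=i\}$ are open and closed, so
$p_{k,i}(\mu)=p_{k,i}$ and $\xi(\mu)=\xi$. Since $\|\varphi\|^2$ is continuous
and nonnegative, $\int\|\varphi\|^2d\mu\le s$. Finally, for $z^*\in Z^*$ the
continuous function $z^*\circ\varphi$ has bounded second moments with respect
to $(\mu_j)$, and so it is uniformly integrable. Thus
$\langle z,z^*\rangle=\int z^*\circ\varphi\,d\mu$ for all $z^*$, that is,
$z=\int\varphi\,d\mu$. Hence $(\xi,s,z)\in F$. \eop

\begin{corollary}
Let $Z$ be separable, and let $X$ be WCG and nonreflexive. A nonempty set
$G\subset Z$ is the projection of a bounded closed convex subset of $X\times Z$
if and only if it is bounded, analytic and measure convex.
\end{corollary}

Proof. For necessity apply Lemma \ref{l-coer}(iii) to the indicator function of
the closed set. For sufficiency add the constraint $s\le\sup_{z\in G}\|z\|^2$
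to the definition of $F$ above. \eop

We also need two elementary counterparts of Theorem \ref{t-suslin}. The second
is the fact from \cite{Kle59} mentioned in the Introduction.

\begin{proposition}\label{p-elem}
Let $\emptyset\ne G\subset Z$.

\emph{(i)} If $G$ is $\sigma$-convex, it is the projection of a closed convex
subset of $\ell_1(G)\times Z$.

\emph{(ii)} If $\dim Z<\infty$ and $G$ is a convex $F_\sigma$ set, it is the
projection of a closed convex subset of $\R\times Z$.
\end{proposition}

Proof. (i) Take the set of those $(\lambda,z)\in\ell_1(G)\times Z$ for which
\[
\lambda\ge0,\qquad\sum_{g\in G}\frac{\lambda_g}{1+\|g\|}=1,\qquad
z=\sum_{g\in G}\frac{\lambda_g}{1+\|g\|}\,g .
\]

(ii) Write $G=\bigcup_nK_n$ with $K_n$ nonempty, compact and convex, and set
$\rho_n:=n(1+\max_{z\in K_n}\|z\|)$. The set
\[
F:=\textstyle\big\{(s,\sum_n\lambda_nz_n)\ \big|\ z_n\in K_n,\ \lambda_n\ge0,\
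\sum_n\lambda_n=1,\ \sum_n\lambda_n\rho_n\le s\big\}
\]
is convex, and its projection is $G$ because $G$ is $\sigma$-convex. Along a
convergent sequence in $F$ we may assume, by a diagonal argument, that each
$\lambda_n$ and each $z_n$ converges. The estimate
$\sum_{n>N}\lambda_n(1+\|z_n\|)\le s/N$ allows us to pass to the limit in
$\sum\lambda_n$ and $\sum\lambda_nz_n$, and Fatou's lemma preserves the last
constraint. So $F$ is closed. \eop

\section{The characterization of value functions}

\begin{theorem}\label{t-marg}
Let $h:Y\to\overline\R$.

\emph{(a)} If $X\ne\{0\}$ is reflexive, then $h\in\M(X,Y)$ if and only if $h$
is the pointwise limit of an admissible sequence of l.s.c.\ functions.

\emph{(b)} If $Y$ is separable and $X$ is WCG and nonreflexive, then
$h\in\M(X,Y)$ if and only if $h$ is the pointwise limit of an admissible
sequence of Jensen functions.

\emph{(c)} If $X$ contains an isomorphic copy of $\ell_1(I)$, where $I$ has the
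cardinality of $Y$, then $h\in\M(X,Y)$ if and only if $h$ is the pointwise
limit of an admissible sequence of $\sigma$-convex functions.

The condition in \emph{(b)} is sufficient for every nonreflexive $X$, and the
one in \emph{(c)} is necessary for every $X$.
\end{theorem}

Proof. Let $h$ be the marginal function of $\Phi\in\Gamma(X\times Y)$, and let
$f_k$ be that of
\[
\Phi_k(x,y):=\Phi(x,y)+(\|x\|^2+\|y\|^2)/k .
\]
Since $\Phi$ has a continuous affine minorant, there is $a_k\in\R$ with
$\Phi_k(x,y)\ge\|x\|-a_k$ for all $(x,y)$. Moreover, $\dom f_k=\dom h$ and
$(f_k)$ decreases to $h$. So $(f_k)$ is admissible, and Lemma \ref{l-coer}
gives the three necessity assertions.

Conversely, let $h$ be the limit of the admissible sequence $(f_k)$, and let
$G$ be as in Lemma \ref{l-lim}. In case (a) take $x^*\in X^*\setminus\{0\}$ and
set
\[
\Phi(x,y):=\sup\nolimits_k\big(f_k(y)-\langle x,x^*\rangle/k\big).
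\]
This function is convex and l.s.c., and it is proper because
$\Phi(0,\cdot)=f_1$ and $\Phi>-\infty$. By Lemma \ref{l-lim} its marginal
function is $h$.

In case (b) write $X=X_1\times\R^2$ with $X_1$ nonreflexive. By Lemma
\ref{l-lim} and Theorem \ref{t-suslin}, $G$ is the projection of a closed
convex subset of $X_1\times Y\times\R^2$. Hence $h\in\M(X,Y)$ by (\ref{proj}).

In case (c), Proposition \ref{p-elem}(i) gives $h\in\M(\ell_1(G)\times\R^2,Y)$
in the same way, and $\ell_1(G)\times\R^2$ embeds in $\ell_1(I)$. \eop

For separable $Y$, assertion (c) applies to the space of measures on $[0,1]$,
in which the Dirac measures span $\ell_1([0,1])$. It also applies to
$\ell_\infty$ and $L^\infty[0,1]$, which contain the dual of every separable
space.

\begin{theorem}\label{t-conic}
Let $Q\subset Y$ be a closed convex cone and $v:Y\to\overline\R$.

\emph{(a)} Let $Y$ be reflexive. Then $v$ is the value function of a problem
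\emph{(P)} with $X$ reflexive if and only if $v$ satisfies \emph{(\ref{basic})}
and is the pointwise limit of an admissible sequence of l.s.c.\ functions. One
can take $X=Y\times\R^3$.

\emph{(b)} Let $Y$ be separable. Then $v$ is the value function of a problem
\emph{(P)} with $X$ separable if and only if $v$ satisfies \emph{(\ref{basic})}
and is the pointwise limit of an admissible sequence of Jensen functions. One
can take $X=\ell_1\times Y$.

\emph{(c)} The function $v$ is the value function of a problem \emph{(P)} on
some Banach space if and only if it satisfies \emph{(\ref{basic})} and is the
pointwise limit of an admissible sequence of $\sigma$-convex functions.
\end{theorem}

Proof. Necessity follows from Lemma \ref{l-hom} and the first paragraph of the
preceding proof. For sufficiency apply Theorem \ref{t-marg} with $\R$, $\ell_1$
and $\ell_1(I)$, respectively, and then Lemma \ref{l-hom}. \eop

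In the reflexive case the approximating functions can be taken sublinear when
$v(0)=0$, in particular when $v$ is proper. This gives the corrected form of
\cite[Lem.\ 1]{GOZ02}. It applies, for instance, to both counterexamples in
\cite[Sect.\ 4]{Zal22}.

\begin{corollary}\label{c-sub}
Let $Y$ be reflexive, and let $v:Y\to\overline\R$ be $Q$-increasing with
$v(0)=0$. Then $v$ is the value function of a problem \emph{(P)} with $X$
reflexive if and only if it is the pointwise limit of a decreasing sequence of
proper l.s.c.\ sublinear functions $g_k$ having the same domain.
\end{corollary}

Proof. If such $g_k$ exist, then (\ref{basic}) holds and the functions
$g_k+\|\cdot\|^2/k$ form an admissible sequence. So Theorem \ref{t-conic}(a)
applies.

Conversely, let $v$ be such a value function. It is the limit of an admissible
sequence $(f_k)$ of l.s.c.\ functions, so $v\in\M(\R,Y)$. The proof of Lemma
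\ref{l-hom} gives a closed convex cone $K\subset Y\times\R^3$ with
$v(y)=\inf\{w_1\mid(y,w)\in K\}$. Let $y_k^*$ be a $(1/k)$-subgradient of $f_k$
at $0$. Since $f_k(0)\ge0$, one has $y_k^*\le f_k+1/k$. Hence the l.s.c.\
sublinear function $l_k:=\sup_{j\ge k}y_j^*$ satisfies $l_k\le f_k+1/k$. Set
\[
g_k(y):=\inf\{\max\{w_1,l_k(y)\}+\|w\|/k\mid(y,w)\in K\}.
\]
The $g_k$ are sublinear and decrease with $k$. Moreover, $g_k\ge\max\{v,y_k^*\}$
and $\dom g_k=\dom v$. If $y_j\to y$ and $g_k(y_j)\le t$, then almost minimizing
points $w^j$ satisfy $\|w^j\|/k\le t+1-\langle y_j,y_k^*\rangle$. Passing to a
convergent subsequence gives $g_k(y)\le t$, so $g_k$ is l.s.c. Finally, for
$(y,w)\in K$ one has $\lim_kg_k(y)\le\max\{w_1,v(y)\}=w_1$, whence $g_k\to v$.
\eop

No sequence is needed for maximization problems with a positive operator, which
are the problems of \cite[Prop.\ 2]{GOZ02} and of the assignment model. Assume
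that $A(P)\subset Q$, and set
\begin{equation}\label{pack}
u(y):=\sup\{\langle x,c^*\rangle\mid x\in P,\ y-Ax\in Q\}\qquad(y\in Q).
\end{equation}

\begin{theorem}\label{t-pack}
Let $Q\subset Y$ be a closed convex cone, and let $u:Q\to[0,\infty[$ be
positively homogeneous.

\emph{(a)} Let $Y$ be separable. Then $u$ has the form \emph{(\ref{pack})} with
$A(P)\subset Q$ and $X$ separable if and only if all the sets $[u>t]$ are
analytic and $u(\beta(\mu))\ge\int u\,d\mu$ for every $\mu\in\mathcal P_1(Y)$
with $\mu(Q)=1$.

\emph{(b)} The function $u$ has the form \emph{(\ref{pack})} with
$A(P)\subset Q$ and some Banach space $X$ if and only if it is concave.
\end{theorem}

Proof. Necessity in (b) is clear. In (a), the sets $[u>t]$ are projections of
Borel sets. Given $\mu$ and $\varepsilon>0$, choose as in Lemma \ref{l-coer} a
$\mu$-measurable map $x(\cdot)$ such that, for a.e.\ $y$, the point $x(y)$ is
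feasible in (\ref{pack}) and $\langle x(y),c^*\rangle\ge u(y)-\varepsilon$. Set
$E_n:=\{y\mid\|x(y)\|\le n\}$ and $x_n:=\int_{E_n}x(y)\,d\mu\in P$. Then
\[
\textstyle\beta(\mu)-Ax_n=\int_{E_n}(y-Ax(y))\,d\mu+\int_{Y\setminus E_n}y\,d\mu\in Q,
\]
so $u(\beta(\mu))\ge\int_{E_n}u\,d\mu-\varepsilon$. Let $n\to\infty$ and then
$\varepsilon\to0$.

For sufficiency, note that in both cases $u$ is superadditive and nonnegative,
hence increasing. Set $v(y):=-u(-y)$ on $-Q$ and $v:=\infty$ elsewhere; then
(\ref{basic}) holds. In case (a), $\epi v$ is analytic by (\ref{epi}) and
measure convex by hypothesis. In case (b) it is $\sigma$-convex, because
$u(\sum_n\lambda_ny_n)\ge\sum_{n\le N}\lambda_nu(y_n)$ for every $N$ and every
convergent series with $y_n\in Q$, $\lambda_n\ge0$.

By Theorem \ref{t-suslin} (with $X=\ell_1$) or Proposition \ref{p-elem}(i),
followed by (\ref{proj}) and Lemma \ref{l-hom}, $v$ is the value function of a
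problem (P), on a separable space in case (a). Its data satisfy
$A(P)\subset\dom v=-Q$. Replacing $(A,c^*)$ by $(-A,-c^*)$ gives (\ref{pack}).
\eop

\section{Problems with finitely many constraints}

In this section $Y=\R^m$ and $Q=\{0\}$. We say that $v$ is \emph{realized on}
$X$ if it is the value function of a problem (P) on $X$. A \emph{face} of a
convex cone $C$ is a convex subcone $F$ such that $y,y'\in C$ and $y+y'\in F$
imply $y,y'\in F$.

\begin{theorem}\label{t-fin}
Let $v:\R^m\to\overline\R$ be convex and positively homogeneous, with $v(0)\le0$.

\emph{(i)} If $X$ is reflexive and $\dim X\ge m+3$, then $v$ is realized on $X$
if and only if all the sets $[v<t]$ are $F_\sigma$.

\emph{(ii)} If $X$ is WCG and nonreflexive, then $v$ is realized on $X$ if and
only if all the sets $[v<t]$ are analytic. The condition is sufficient for
every nonreflexive $X$.

\emph{(iii)} If $X$ contains an isomorphic copy of $\ell_1([0,1])$, then $v$ is
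realized on $X$.

\emph{(iv)} If $X$ is an infinite-dimensional separable Banach lattice, then
$v$ is realized on $X$ with $P=X_+$ if and only if $\dom v$ has at most
countably many faces.
\end{theorem}

Proof. Necessity in (i) and (ii) follows from Theorem \ref{t-marg}, because
$[v<t]=\bigcup_k[f_k<t]$. For sufficiency consider the nonempty convex set
\[
E:=\{(y,r)\mid v(y)<r\}=\textstyle\bigcup_{q\in\mathbb Q}[v<q]\times{}]q,\infty[ .
\]
It is $\sigma$-convex. It is $F_\sigma$ in case (i), and analytic, hence measure
convex, in case (ii).

In case (i), Proposition \ref{p-elem}(ii) and (\ref{proj}) give
$v\in\M(\R^2,Y)$, and $\M(\R^2,Y)=\M(\R,Y)$ by Theorem \ref{t-marg}(a). So $v$
is realized on $\R^{m+3}$ by Lemma \ref{l-hom}. In case (ii) write
$X=X_1\times\R^{m+3}$ and use Theorem \ref{t-suslin} for $X_1$, then
(\ref{proj}) and Lemma \ref{l-hom}. In case (iii), Proposition \ref{p-elem}(i)
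shows in the same way that $v$ is realized on $\ell_1([0,1])$. A problem on a
closed subspace of $X$ can be regarded as a problem on $X$, by extending $A$
and $c^*$ with the Hahn--Banach theorem. This proves (i)--(iii).

(iv) Let $C:=\dom v=A(X_+)$, and let $F$ be a face of $C$; then
$F=C\cap\operatorname{span}F$. Call $F'$ a \emph{cover} of $F$ if it is minimal
among the faces strictly containing $F$. Two distinct covers intersect in $F$.
For each cover $F'$ choose $x'\in X_+$ with $Ax'\in F'\setminus F$. If $x''$
corresponds to another cover $F''$, then $A(x'\wedge x'')\in F'\cap F''=F$, and so
\[
0<\dist(Ax',\operatorname{span}F)\le\|A\|\,\|x'-x'\wedge x''\|\le\|A\|\,\|x'-x''\| .
\]
Thus the chosen points are distinct and form a discrete set. As $X$ is
separable, $F$ has at most countably many covers. Every face is reached from
the smallest face $C\cap(-C)$ by taking covers at most $m$ times. So $C$ has at
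most countably many faces.

Conversely, assume that $\dom v$ has at most countably many faces. It is the
union of their relative interiors, and on each of these $v$ is either finite
and continuous or identically $-\infty$. Hence $E$ is a countable union of
relatively open convex sets. Each of these is the convex hull of a countable
dense subset, so $E$ is the convex hull of a sequence $(z_n)$.

Take pairwise disjoint $x_n\in X_+\setminus\{0\}$ and positive functionals
$x_n^*$ with $\langle x_j,x_n^*\rangle=\delta_{jn}$. (Start with a positive
$x^*$ equal to $1$ at $x_n$, and set
$\langle x,x_n^*\rangle:=\sup_i\langle x\wedge ix_n,x^*\rangle$ for $x\ge0$.)
Take $\varepsilon_n>0$ with $\sum\varepsilon_n\|x_n^*\|(1+\|z_n\|)<\infty$, and
define
\[
(Ax,\langle x,c^*\rangle):=\textstyle\sum_n\varepsilon_n\langle x,x_n^*\rangle z_n .
\]
The image of $X_+$ under this map contains $E$. It is contained in
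$E\cup\{0\}$, because $E$ is $\sigma$-convex and stable under multiplication by
positive numbers. Since $v(0)\le0$, the value function is $v$. \eop

We can now see how irregular the sets of lower semicontinuity and of
subdifferentiability can be.\begin{proposition}\label{p-sets}
Let $K:=\{(w,s)\in\R^2\times\R\mid\|w\|_2\le s\}$ and
$T:=\{(w,1)\mid\|w\|_2=1\}$, and let $S\subset L\subset T$. Let $X$ be reflexive
with $\dim X\ge6$ (respectively, WCG and nonreflexive). The following are
equivalent:

\emph{(i)} there is a proper function $v$ realized on $X$, with $\dom v=K$, such
that $L$ and $S$ are the sets of points of $T$ at which $v$ is l.s.c.\ and
subdifferentiable, respectively;

\emph{(ii)} $L$ is $F_{\sigma\delta}$ (respectively, analytic), and $S$ is the
intersection of $L$ with an $F_\sigma$ set.
\end{proposition}

Proof. Assume (i). Then
$L=T\cap\bigcap_{q\in\mathbb Q}([v<q]\cup[\overline v\ge q])$, and the sets
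$[\overline v\ge q]$ are $G_\delta$. So $L$ has the stated class by Theorem
\ref{t-fin}. Moreover, $S=L\cap\{y\mid\partial\overline v(y)\ne\emptyset\}$. The
last set is $F_\sigma$, since for each $n$ the points at which $\overline v$
has a subgradient of norm at most $n$ form a closed set.

Assume (ii), and identify $T$ with the boundary of the closed unit disc
$D\subset\R^2$. Write $S=L\cap\bigcup_nC_n$ with increasing closed sets
$C_n\subset T$, and set $d_n:=\min\{1,\dist(\cdot,C_n)\}$. Define
\[
\psi_n(w):=\max\Big\{0,\ \max_{a\in T}\big(2^{-n-1}d_n(a)^2+\langle a,w\rangle-1\big)\Big\}
\qquad(w\in\R^2).
\]
On $D$ one has $0\le\psi_n\le2^{-n-1}$, so $\psi:=\sum_n\psi_n$ is convex and
continuous on $D$. Let $w\in T$.

If $w\in C_N$, then $\psi_n(w)=0$ for $n\ge N$, because
$1-\langle a,w\rangle=\|a-w\|_2^2/2\ge d_n(a)^2/2$ for $a\in T$. So the finite
convex function $\sum_{n<N}\psi_n$ minorizes $\psi$ on $D$ and equals it at
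$w$. Hence $\psi$ is subdifferentiable at $w$.

If $w\notin\bigcup_nC_n$, then $\psi_n(w)>0$ for every $n$. For fixed $n$ and
$t<1$ close to $1$ one has $\psi_n(tw)>0$, and a point $a$ attaining the maximum
at $tw$ satisfies $\langle a,w\rangle\ge3/4$. Thus
$\psi_n(w)-\psi_n(tw)\ge3(1-t)/4$. All these differences are nonnegative for
$t\in[0,1]$, since $\psi_n$ is convex and minimal at $0$. Therefore
\begin{equation}\label{steep}
(\psi(w)-\psi(tw))/(1-t)\to\infty\quad\text{as }t\uparrow1 .
\end{equation}

Next write $L=\bigcap_nL_n$ with decreasing $F_\sigma$ sets $L_n\subset T$
(respectively, with $L_n:=L$). Let $\gamma:=0$ on $L\cup(D\setminus T)$. For
$w\in T\setminus L$ let $\gamma(w):=1/n$, where $n$ is the first index with
$w\notin L_n$. The sets $[\gamma<t]$ are $F_\sigma$ (respectively, analytic).
The function $\psi+\gamma$ is convex on $D$, because it is obtained by raising
$\psi$ at extreme points only. It is l.s.c.\ at $w\in T$ exactly when $w\in L$.
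By the two cases above, in particular (\ref{steep}), it is subdifferentiable at
$w$ exactly when $w\in S$.

Finally, set $v(w,s):=s\,(\psi+\gamma)(w/s)$ on $K\setminus\{0\}$, $v(0):=0$,
and $v:=\infty$ outside $K$. This sublinear function has the required sets $L$
and $S$, and the sets $[v<t]$ are $F_\sigma$ (respectively, analytic). So
Theorem \ref{t-fin} applies. \eop

\begin{corollary}\label{c-refl}
A Banach space $X$ is reflexive if and only if every function on $\R^3$
realized on $X$ is Borel measurable.
\end{corollary}

Proof. If $X$ is reflexive, every such function is a pointwise limit of l.s.c.\
functions. If it is not, take a non-Borel analytic set $L\subset T$ and
$C_n:=T$ in the preceding construction. Then $\psi=0$ on $D$, and
$T\cap[v=0]=L$. So $v$ is not Borel, and it is realized on $X$ by Theorem
\ref{t-fin}(ii). \eop

\section{Two examples}

The first example shows that the common domain cannot be omitted from the
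definition of an admissible sequence. It also shows that the criteria of
Theorem \ref{t-fin}(i)--(iii) fail when $Y$ is infinite-dimensional.

\begin{example}
Let $Y:=\ell_2$ and $v:=\iota_{c_{00}}$, where $c_{00}$ is the span of the unit
vectors $e_n$. Then $v$ is the limit of a decreasing sequence of nonnegative
l.s.c.\ sublinear functions, but $v\notin\M(X,Y)$ for every Banach space $X$.
\end{example}

Proof. The function $v$ is the limit of the indicator functions of the spaces
$\operatorname{span}\{e_1,\dots,e_k\}$. If $v\in\M(X,Y)$, then $c_{00}$ is the
domain of a $\sigma$-convex function $f_1$, by Theorem \ref{t-marg}. Take
$\lambda_n>0$ with $\sum\lambda_n=1$ and $\sum\lambda_n|f_1(e_n)|<\infty$. Then
$\sum\lambda_ne_n\in\dom f_1=c_{00}$, a contradiction. \eop

By Corollary \ref{c-refl}, the class in Theorem \ref{t-marg}(b) can be strictly
larger than the one in (a). The second example separates (b) from (c) by a
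Borel function. Thus Jensen's inequality is a restriction in its own right.

\begin{example}
Let $Y:=\ell_2$ and $e(t):=(2^{-n}t^n)_{n\ge0}$ for $t\in[0,1]$. For a finite
positive measure $\nu$ on $[0,1]$ set $\hat\nu:=\int e\,d\nu$, and let $Q$ be the
set of all $\hat\nu$. Let $v(-\hat\nu):=-\sum_t\nu(\{t\})$, and let $v:=\infty$
outside $-Q$. Then $v$ is a Borel function and is the value function of a
problem \emph{(P)} on $\ell_1([0,1])$, but $v\notin\M(X,Y)$ for every WCG space
$X$.
\end{example}

Proof. The vector $\hat\nu$ determines $\nu$ through its moments, and its first
coordinate is the total mass. By weak$^*$ compactness, $Q$ is a closed convex
cone, and convergence in $Q$ is weak$^*$ convergence of measures. The largest
$\nu$-measure of a set with at most $n$ points is upper semicontinuous in
$\nu$, and it increases to $\sum_t\nu(\{t\})$. So $v$ is Borel. It is the value
function for $P:=\ell_1([0,1])_+$, $Ax:=-\sum_tx_te(t)$ and
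$\langle x,c^*\rangle:=-\sum_tx_t$.

Suppose that $v$ is the limit of an admissible sequence of Jensen functions
$f_k$. Since $v(-e(t))=-1$ for all $t$, there are $k$ and a Borel set $J$ of
positive Lebesgue measure such that $f_k(-e(t))<-1/2$ for $t\in J$. Let $\nu$
be the normalized Lebesgue measure on $J$. Then
\[
\textstyle0=v(-\hat\nu)\le f_k(-\hat\nu)\le\int f_k(-e(t))\,d\nu\le-1/2 ,
\]
a contradiction. Hence $v\notin\M(X,Y)$ for WCG $X$, by Lemma
\ref{l-coer}(iii) and the first paragraph of the proof of Theorem \ref{t-marg}.
\eop

\section{On the universality of Kretschmer's gap example}

For $b\in L^2:=L^2[0,1]$, Kretschmer's problem \cite{Kre61}, studied further in
\cite{GOZ02} and \cite[Sect.\ 5]{Zal22}, is

\medskip(K$_b$) \ minimize $\int_0^1tx(t)\,dt+2r$ \ s.t. \ $x\in L^2_+$, $r\ge0$,
$\int_t^1x(s)\,ds+r\ge b(t)$ a.e.

\medskip\noindent Its value function $v_K$ is nonnegative, so the value of the
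dual problem is $\overline{v_K}(b)$. Let $\kappa(b):=v_K(b)-\overline{v_K}(b)$ be
the duality gap when (K$_b$) is feasible, and let $\kappa(b):=\infty$ otherwise.
For $t\in[0,1[$ set
\[
m_b(t):=\operatorname*{ess\,sup}_{s\in[t,1]}\,\max\{b(s),0\}\in[0,\infty].
\]
For fixed $t$, the function $b\mapsto m_b(t)$ is l.s.c.\ and sublinear. Indeed,
it is the supremum of $0$ and the averages of $b$ over the subsets of $[t,1]$
of positive measure.

\begin{lemma}\label{l-K}
The problem \emph{(K$_b$)} is feasible if and only if $m_b(0)<\infty$, and in
that case $\kappa(b)=\lim_{t\uparrow1}m_b(t)$.
\end{lemma}

Proof. For $x\ge0$ and $r\ge0$, the function $\phi(t):=r+\int_t^1x$ is
continuous, nonnegative and nonincreasing, and the cost of $(x,r)$ equals
$\int_0^1\phi+\phi(1)$. If $(x,r)$ is feasible, then $\phi\ge m_b$ on $[0,1[$.
So $m_b(0)<\infty$ and $v_K(b)\ge\int_0^1m_b+m_b(1-)$.

Conversely, let $m_b(0)<\infty$. Extend $m_b$ by $m_b(0)$ to the left of $0$,
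and set $\phi_\varepsilon(t):=\varepsilon^{-1}\int_{t-\varepsilon}^tm_b$. This
function is Lipschitz and nonincreasing, and $\phi_\varepsilon\ge m_b\ge b$
a.e. Hence $(-\phi_\varepsilon',\phi_\varepsilon(1))$ is feasible. Letting
$\varepsilon\to0$ gives $v_K(b)=\int_0^1m_b+m_b(1-)$.

By Fatou's lemma, $b\mapsto\int_0^1m_b$ is an l.s.c.\ minorant of $v_K$. If
$m_b(0)<\infty$ and $b_\varepsilon:=b\chi_{[0,1-\varepsilon]}$, then
$b_\varepsilon\to b$ and $v_K(b_\varepsilon)\le\int_0^1m_b$. Therefore
$\overline{v_K}(b)=\int_0^1m_b$, and the formula for $\kappa$ follows. \eop

\begin{theorem}
Let $Y$ be separable and reflexive, and let $v:Y\to[0,\infty]$. Then $v$ is the
value function of a problem \emph{(P)} with $X$ reflexive (for some $Q$) if and
only if $v=\kappa\circ B$ for a continuous linear operator $B:Y\to L^2$.
\end{theorem}

Proof. If $v=\kappa\circ B$, then by Lemma \ref{l-K} the l.s.c.\ sublinear
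functions
\[
g_k(y):=m_{By}(1-1/k)+m_{By}(0)/k
\]
have a common domain and decrease to $v$. So Corollary \ref{c-sub} applies with
$Q=\{0\}$.

Conversely, let $v$ be such a value function. Then $v(0)=0$, and Corollary
\ref{c-sub} provides a sequence $(g_k)$ with $g_k\ge v\ge0$. As $Y$ is
separable, $g_k=\sup_ny^*_{k,n}$ for suitable $y^*_{k,n}\in Y^*$. Choose
pairwise disjoint nondegenerate intervals
$I_{k,n}\subset{}]1-\frac1k,1-\frac1{k+1}[$ so short that
$\sum_{k,n}|I_{k,n}|\,\|y^*_{k,n}\|^2<\infty$. Then
\[
By:=\textstyle\sum_{k,n}\langle y,y^*_{k,n}\rangle\chi_{I_{k,n}}
\]
defines a continuous linear operator from $Y$ to $L^2$, and
$m_{By}(1-1/k)=\sup_{j\ge k}g_j(y)=g_k(y)$. By Lemma \ref{l-K}, (K$_{By}$) is
feasible exactly when $y\in\dom g_1=\dom v$, and then
$\kappa(By)=\lim_kg_k(y)=v(y)$. \eop

If (D) has a feasible point $y^*$, then $v-y^*$ is nonnegative, and it is a
value function by Lemma \ref{l-hom}. So, in separable reflexive spaces, the
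value function of every problem with a feasible dual has the form
$y^*+\kappa\circ B$.

\end{document}
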